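# A Short Proof of High-Dimensional Consistency for Mode-Based Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Theorem 3 of Xiong, Härdle, Wang, Yu and Tian (2025) states that, in a location-shift model, the error probabilities of their unimodal classifiers vanish as the dimension and the sample sizes diverge. We deduce it from one finite-sample inequality, proved by writing the kernel as a mixture of indicators of half-lines. The argument uses a continuous kernel of bounded variation, pairwise mixing, a positive proportion of separated coordinates and the original margin condition. It needs no moments, no bandwidth rates and no theory of kernel mode estimation. The margin condition is understood to hold for both classes and uniformly in the dimension. Two examples show that the conclusion can fail otherwise.

*Key words and phrases:* bounded variation, componentwise classifier, finite-sample bound, kernel mode, misclassification probability.

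## 1. Introduction

This note concerns the classification of a vector with many coordinates, each carrying a little information about its class. Componentwise distance-based classifiers compare every coordinate with a centre for each class and add the results. Hall et al. (2009) take medians as centres and prove that the error probability vanishes as the dimension and the sample sizes grow. Hennig and Viroli (2016) extend their argument to quantiles, and Farcomeni et al. (2022) treat directional quantiles. Xiong et al. (2025) use modes and a kernel distance. Their Theorem 3 is the corresponding high-dimensional result.

Xiong et al. describe their proof as an adaptation of the median and quantile proofs that also keeps track of the modes and bandwidths. Its hypotheses include uniform integrability and the conditions for consistent kernel mode estimation. We have not seen their supplement, so our comparison rests on their Section 4.2.

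These ingredients can be avoided. A centre need only have a nearly maximal expected kernel score, and the empirical mode has this property because it maximizes the empirical score. Our contributions are as follows.

1. We prove both parts of their Theorem 3, for true or empirical modes, without its assumptions (A2), (A3), (A5) and (A7). The whole proof is in Appendix A, and it gives an explicit error bound.
2. We make the margin conditions (A6) and (A6′) precise. We impose them on both classes and uniformly in the dimension, and show that neither convention can be dropped from (A6).

The tools are classical. Comparing the mean of a componentwise score with its fluctuation is the plan of Hall et al. (2009). Roy et al. (2020) follow it for transformed distances and note that bounded transformations need no moment condition. Bounding a kernel average by the Kolmogorov distance goes back to Nadaraya (1965). Our covariance calculation is that of Hoeffding's identity (see Lehmann, 1966), and the treatment of a maximizer is the basic inequality of empirical risk minimization (Devroye et al., 1996, Chapter 8).

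Section 2 defines the classifiers and Section 3 states the results. Section 4 gives the examples and Section 5 concludes. Proofs are in the appendices.

## 2. Mode-based Classifiers

### 2.1 The location-shift model

Let $U_1,U_2,\ldots$ be random variables with densities $f_1,f_2,\ldots$, each with mode $0$. For $r=1,2$, an observation from class $r$ is distributed as $(\nu_{r1}+U_1,\ldots,\nu_{rp}+U_p)$, where the $\nu_{rk}$ are constants. The training data consist of $n_r$ such vectors $(X_{ri1},\ldots,X_{rip})$, $i\le n_r$, from each class. A new observation $Z$ has class $C$. All training vectors and $(Z,C)$ are independent. Limits are taken as $p\to\infty$, with $n_1,n_2\to\infty$ at any rates.

### 2.2 Unimodal classifiers

Given a kernel $K$, centres $\delta_{rk}$ and bandwidths $\sigma_{rk}>0$, put

$$
W_k=K\Big(\frac{Z_k-\delta_{1k}}{\sigma_{1k}}\Big)-K\Big(\frac{Z_k-\delta_{2k}}{\sigma_{2k}}\Big),\qquad \bar W=\frac1p\sum_{k=1}^pW_k. \tag{2.1}
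$$

The *unimodal classifier* $\mathcal M$ chooses class 1 if $\bar W>0$ and class 2 otherwise. We allow the bandwidths to be any measurable functions of the training data.

The centres are either the *true modes* $\delta_{rk}=\nu_{rk}$, as printed in (2.4) and (2.11) of Xiong et al., or the *empirical modes* of their (2.3). The latter are measurable choices

$$
\delta_{rk}\in\arg\max_{a\in\mathbb R}\ \frac1{n_r}\sum_{i=1}^{n_r}K\Big(\frac{X_{rik}-a}{\sigma_{rk}}\Big). \tag{2.2}
$$

The *optimal unimodal classifier* $\mathcal M_{opt}$ is the case $\sigma_{2k}=\hat\theta\sigma_{1k}$, where $\hat\theta$ maximizes the training accuracy over $T=[t,1/t]$, $0<t<1$.

## 3. Theoretical Properties

### 3.1 Consistency as $p\to\infty$

Write $g_k(x,h)=E\,K\{(U_k+x)/h\}$. We list the assumptions of Xiong et al. under their original labels.

- **(A1)** $K$ is continuous with total variation $V<\infty$, $|K|\le c_0$ and $|K'|\le c_1$.
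- **(A2)** Each $f_k$ is continuous near $0$, and $f_k(0)-\sup_{|u|>c}f_k(u)>0$ for every $c>0$.
- **(A3)** Each bandwidth $b$ used to estimate a mode of class $r$ is nonrandom, with $b\to0$ and $n_rb/\log n_r\to\infty$.
- **(A5)** The $U_k$ are uniformly integrable.
- **(A6)** For each $c>0$ there is a constant $\eta(c)>0$, free of $p$, such that almost surely
$$g_k(0,\sigma_{rk})-g_k(x,\sigma_{sk})\ge\eta(c)\quad\text{for all } k\le p,\ |x|\ge c,\ \{r,s\}=\{1,2\}.$$
- **(A6′)** The same holds with $\theta\sigma_{rk}$ in place of $\sigma_{sk}$, uniformly in $\theta\in T$.
- **(A7)** For each $c>0$, the difference in (A2) is bounded away from zero uniformly in $k$.
- **(A8)** As $l\to\infty$, $\operatorname{Cov}\{I(U_j\in B),I(U_k\in B')\}\to0$ uniformly over $|j-k|\ge l$ and Borel sets $B,B'$.
- **(A9)** The shifts $d_k=\nu_{1k}-\nu_{2k}$ are bounded. For some $\epsilon>0$, the proportion $\rho_p=p^{-1}\#\{k\le p:|d_k|>\epsilon\}$ satisfies $\liminf\rho_p>0$.

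**Remark 1.** Up to the positive factor $1/K(0)$, Xiong et al. write the difference in (A6) as $g_k(0,\sigma_k)-g_k(x,\sigma_{kx})$, without identifying the two bandwidths. We take $\sigma_k$ to belong to the class of $Z$, whichever that is, and $\sigma_{kx}$ to the other class. We take the lower bound to be free of $p$, and read (A6′) in the same way. Section 4 explains both conventions.

**Theorem 1** (Theorem 3 of Xiong et al., with fewer assumptions). *Assume (A1), (A8) and (A9), and let the centres be the true or the empirical modes. Under (A6),*

$$P\{\mathcal M(Z)=2\mid C=1\}+P\{\mathcal M(Z)=1\mid C=2\}\to0 .$$

*Under (A6′), the same holds for $\mathcal M_{opt}$.*

### 3.2 A finite-sample bound

Define the loss of expected score at a centre, and its average positive part, by

$$
L_{rk}=g_k(0,\sigma_{rk})-g_k(\nu_{rk}-\delta_{rk},\sigma_{rk}),\qquad R_r=\frac1p\sum_{k=1}^pE\,L_{rk}^+ .
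$$

Measure the dependence between coordinates by

$$
\alpha_{jk}=\sup_{u,v}\big|\operatorname{Cov}\{I(U_j>u),I(U_k>v)\}\big|,\qquad \bar\alpha_p=\frac1{p^2}\sum_{j,k\le p}\alpha_{jk}.
$$

**Theorem 2.** *Let $K$ be continuous with total variation $V<\infty$, and let the centres and bandwidths be measurable functions of the training data. Suppose that, for constants $\epsilon,\eta>0$ and $\beta\ge0$, almost surely*

$$
g_k(0,\sigma_{rk})-g_k(x,\sigma_{sk})\ge\eta\,I(|x|\ge\epsilon/2)-\beta \tag{3.1}
$$

*for all $x\in\mathbb R$, $k\le p$ and $r,s\in\{1,2\}$. Define $\rho_p$ as in (A9) with this $\epsilon$. If $\eta\rho_p>2\beta$, then*

$$
\max_{r=1,2}P\{\mathcal M(Z)\ne r\mid C=r\}\le\frac{R_1+R_2+2V\sqrt{\bar\alpha_p}}{\eta\rho_p-2\beta}. \tag{3.2}
$$

*Moreover, $R_r=0$ for the true modes and $R_r\le2V/\sqrt{n_r}$ for the empirical modes.*

Theorem 1 needs only $\beta=0$. The slack $\beta$ is used in Remark 3.

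### 3.3 A variant with two bandwidths

One could also estimate the modes with bandwidths other than those in (2.1). The same bound covers this variant if (A2) and (A3), which are stated coordinate by coordinate, hold uniformly. Theorems 1 and 2 do not depend on this result.

**Proposition 1.** *Let $K$ be a probability density, and compute (2.2) with nonrandom bandwidths $b_{rk}$ in place of $\sigma_{rk}$. Assume (A2) and (A7), that the $f_k$ are equicontinuous at $0$, and that $\max_{k\le p}b_{rk}\to0$ and $\min_{k\le p}n_rb_{rk}/\log n_r\to\infty$ for $r=1,2$. Then Theorem 1 also holds for these centres.*

## 4. Examples

In both examples the $U_k$ are independent $N(0,1)$ variables, $K=\varphi$ is the standard normal density, $\nu_{1k}=0$ and $\nu_{2k}=1$. The centres are the true modes. Then

$$g_k(x,h)=\frac{h}{\sqrt{1+h^2}}\ \varphi\Big(\frac{x}{\sqrt{1+h^2}}\Big).$$

Conditions (A1), (A2), (A5) and (A7)–(A9) hold. With a fixed common bandwidth (A6) holds too, and Theorem 1 applies.

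**Example 1.** (A margin for one class only) Let $\sigma_{1k}=1$ and $\sigma_{2k}=0.1$. Then $g_k(x,0.1)<0.1\varphi(0)$ for all $x$, whereas $g_k(0,1)>g_k(1,1)>0.5\varphi(0)$. So the inequality in (A6) holds for $(r,s)=(1,2)$. Given $C=2$, however, the law of large numbers gives $\bar W\to g_1(1,1)-g_1(0,0.1)>0$. Class 2 is misclassified with probability tending to one.

**Example 2.** (A margin depending on $p$) Let $n_1=n_2=p^{10}$, and let every bandwidth equal $n_1^{-1/5}=p^{-2}$. Then (A3) holds, and (A6) holds for each $p$ separately. Given $C=1$, consider the event

$$\min_{k\le p}|Z_k|>2/p,\qquad \min_{k\le p}|Z_k-1|\le1/p .$$

By independence, its probability tends to $e^{-4\varphi(0)}\{1-e^{-2\varphi(1)}\}>0$. On this event $\sum_kW_k\le p\varphi(2p)-\varphi(p)<0$. The error probability therefore does not vanish.

Bandwidths that shrink more slowly are allowed. In this model a common nonrandom bandwidth $\sigma\to0$ gives (3.1) with $\epsilon=1/2$, $\beta=0$ and $\eta$ of order $\sigma$. Since $\bar\alpha_p\le1/p$, Theorem 2 gives consistency whenever $\sigma^2\min(n_1,n_2,p)\to\infty$, for true or empirical modes.

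**Remark 2.** The original assumptions can conflict with each other. If $K$ is a probability density and (A2) holds, dominated convergence gives $g_k(0,h)\sim hf_k(0)$ as $h\to0$. So (A6) cannot hold uniformly in $p$ if the bandwidths in (2.1) obey (A3). It therefore matters that Theorem 1 omits (A3).

Likewise, letting $x\to0$ in (A6′) gives $g_k(0,\sigma_{1k})\ge g_k(0,\sigma_{1k}/t)$, even if (A6′) is imposed only for class 1 and for one $p$ at a time. By the asymptotic formula above, this fails for small $\sigma_{1k}$. For the Gaussian kernel it always fails, because $g_k(0,h)$ is strictly increasing in $h$. For that kernel the second part of the theorem is thus vacuous, here as in the original, and (A6) forces $\sigma_{1k}=\sigma_{2k}$.

**Remark 3.** Theorem 2 gives a result for $\mathcal M_{opt}$ that does apply to the Gaussian kernel. Assume (A1), (A8), (A9) and $c_2=\sup_u|uK'(u)|<\infty$. Suppose that (A6) holds when both classes use $\sigma_{1k}$. Multiplying a bandwidth by $\theta\in T$ changes $g_k$ by at most $c_2\log(1/t)$. Hence (3.1) holds for $\mathcal M_{opt}$ with $\eta=\eta(\epsilon/2)$ and $\beta=2c_2\log(1/t)$. With true or empirical modes, its error vanishes provided that

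$$4c_2\log(1/t)<\eta(\epsilon/2)\liminf\rho_p .$$

## 5. Concluding Remarks and Discussion

1. The proof of Theorem 1 uses less than is assumed. It needs neither the bound on $K'$ nor the boundedness of the shifts, and it uses (A8) only through $\bar\alpha_p\to0$. Heavy-tailed coordinates, such as Cauchy variables, are allowed.

2. The way $\hat\theta$ is selected plays no role. Once we condition on the training data, it is simply a number in $T$.

3. Remark 3 requires $T$ to be a short interval. We make no claim for the Gaussian kernel with a wide interval such as $[1/3,3]$.

## Appendix A. Proofs of Theorems 1 and 2

**Proof of Theorem 2.** The signed measure $dK$ has total variation $V$, and for all $u,a\in\mathbb R$ and $h>0$,

$$
K\Big(\frac{u-a}{h}\Big)=K(-\infty)+\int I(u>a+hv)\,dK(v). \tag{P.1}
$$

We bound $P(\bar W\le0\mid C=1)$. Exchanging the classes gives the same bound for $P(\bar W\ge0\mid C=2)$. Condition on $C=1$ and on the training data. The centres and bandwidths are then constants, and we may write $Z_k=\nu_{1k}+U_k$.

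*The mean.* Put $e_{rk}=\nu_{rk}-\delta_{rk}$. The conditional mean of $W_k$ is $\mu_k=g_k(e_{1k},\sigma_{1k})-g_k(d_k+e_{2k},\sigma_{2k})$, so

$$
\mu_k+L_{1k}+L_{2k}=\{g_k(0,\sigma_{1k})-g_k(d_k+e_{2k},\sigma_{2k})\}+\{g_k(0,\sigma_{2k})-g_k(e_{2k},\sigma_{2k})\}.
$$

If $|d_k|>\epsilon$, then at least one of $|d_k+e_{2k}|$ and $|e_{2k}|$ exceeds $\epsilon/2$. Applying (3.1) to each bracket gives

$$
\mu_k+L_{1k}+L_{2k}\ge\eta\,I(|d_k|>\epsilon)-2\beta. \tag{P.2}
$$

*The variance.* By (P.1), $W_k$ is an integral of the indicators $I(U_k>u)$ against a signed measure of total variation at most $2V$. By Fubini's theorem, the conditional covariance of $W_j$ and $W_k$ is at most $4V^2\alpha_{jk}$. The conditional variance of $\bar W$ is therefore at most $4V^2\bar\alpha_p$. With $\bar\mu=p^{-1}\sum_k\mu_k$, it follows that $E|\bar W-\bar\mu|\le2V\sqrt{\bar\alpha_p}$.

*The error.* Average (P.2) over $k$. On the event $\bar W\le0$ we have $\bar\mu\le|\bar W-\bar\mu|$, and hence

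$$
\eta\rho_p-2\beta\le|\bar W-\bar\mu|+\frac1p\sum_{k=1}^p(L_{1k}^++L_{2k}^+).
$$

Markov's inequality, applied over both $Z$ and the training data, gives (3.2).

*The centres.* For the true modes, $L_{rk}=0$. For the empirical modes, let $D$ be the supremum distance between the empirical and true distribution functions of $X_{r1k},\ldots,X_{rn_rk}$. By (P.1), the average in (2.2) is within $VD$ of $g_k(\nu_{rk}-a,\sigma_{rk})$, simultaneously for every $a$ and every value of the bandwidth. That average is at least as large at $a=\delta_{rk}$ as at $a=\nu_{rk}$. Therefore $L_{rk}\le2VD$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $P(D>y)\le2e^{-2n_ry^2}$ for every $y>0$ and every i.i.d. real sample of size $n_r$. Integrating gives $ED^2\le1/n_r$, so $R_r\le2V/\sqrt{n_r}$. ∎

**Proof of Theorem 1.** For $\mathcal M_{opt}$, both $\sigma_{2k}/\sigma_{1k}=\hat\theta$ and its reciprocal lie in $T$. Thus (A6′) implies (A6), and it suffices to prove the first assertion.

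The function $g_k(\cdot,h)$ is continuous. Letting $x\to0$ in (A6), in both orders of the classes, gives $g_k(0,\sigma_{1k})=g_k(0,\sigma_{2k})$. So (A6) also holds for $r=s$, and (3.1) holds with $\eta=\eta(\epsilon/2)$ and $\beta=0$.

For every $l$ we have $\bar\alpha_p\le2l/p+\sup_{|j-k|\ge l}\alpha_{jk}$, so $\bar\alpha_p\to0$ by (A8). The numerator of (3.2) therefore tends to zero, while its denominator stays away from zero by (A9). ∎

When the centres are the true modes, $\mu_k=g_k(0,\sigma_{1k})-g_k(d_k,\sigma_{2k})$. In that case (P.2) and its counterpart for class 2 need (A6) only at the actual shifts $x=\nu_{rk}-\nu_{sk}$, with equal bandwidths wherever $d_k=0$. The bandwidth $\sigma_{kx}$ of Remark 1 may then depend on $x$ in any way, provided that $\sigma_{k0}=\sigma_k$.

## Appendix B. Proof of Proposition 1

By the proof of Theorem 1, it suffices to show that $R_r\to0$ under (A6). Equicontinuity at $0$ and $\int f_k=1$ give $M=\sup_kf_k(0)<\infty$, and $f_k\le M$ by (A2). Since $K$ is a density, $\eta(1)\le g_k(0,\sigma_{rk})\le M\sigma_{rk}$. Hence

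$$L_{rk}^+\le\min\{c_0,\ c_1M|e_{rk}|/\eta(1)\}.$$

It remains to show that $\max_{k\le p}P(|e_{rk}|>2c)\to0$ for each $c>0$.

Write $n=n_r$ and $b=b_{rk}$, and shift the data so that $\nu_{rk}=0$. Let $\hat f(a)=(nb)^{-1}\sum_iK\{(X_{rik}-a)/b\}$, with mean $\bar f(a)=\int K(v)f_k(a+bv)\,dv$. Let $\kappa>0$ be the lower bound in (A7) for this $c$. Uniformly in $k\le p$,

$$
\bar f(0)=f_k(0)+o(1),\qquad \sup_{|a|>2c}\bar f(a)\le f_k(0)-\kappa+M\int_{|v|>c/b}K(v)\,dv .
$$

So, for large $p$, the inequality $\sup_a|\hat f(a)-\bar f(a)|<\kappa/4$ forces $|e_{rk}|\le2c$.

Fix $\tau\in(0,1)$ with $\tau(2V+M)<\kappa/4$. Divide the line into $N=\lceil1/(\tau b)\rceil$ intervals, each of probability $1/N$ under $f_k$. Chernoff's bound for a binomial variable $B$ is $P(|B-EB|>\tau EB)\le2e^{-\tau^2EB/3}$. Hence the sample frequencies of all the intervals lie within $\tau/N$ of $1/N$, except with probability at most $2Ne^{-\tau^2n/(3N)}$. This tends to zero uniformly in $k$, because $nb/\log n\to\infty$ uniformly.

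Suppose the frequencies are in this range, and take any $a$. Replace each $K\{(X_{rik}-a)/b\}$ by the conditional mean of $K\{(U_k-a)/b\}$ on the interval containing $X_{rik}$. The oscillations of this function over the intervals sum to at most $V$, so the sample average changes by at most $2V/N\le2V\tau b$. The new average is within $\tau b\bar f(a)\le\tau bM$ of $b\bar f(a)$. Therefore $\sup_a|\hat f(a)-\bar f(a)|\le\tau(2V+M)<\kappa/4$. ∎
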